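# The Optimal Price of Model Selection for Pure Exploration Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, which overheads a pure exploration algorithm can guarantee when it does not know which of several nested linear classes contains the true model. Let $d_\star$ be the intrinsic dimension and let $n_\star\approx\log_2(1/\Delta_{\min})$. In the fixed confidence setting, a nondecreasing overhead $F(n_\star,d_\star)$ over the complexity of the true class is attainable if and only if $\sup_m\sum_{n+d=m}1/F(n,d)<\infty$. Zhu, Katz-Samuels and Nowak obtained the overhead $n_\star\log\tau_\star$, where $\tau_\star$ grows with the complexity of the instance. One algorithm replaces it by a factor that is never of larger order, is at most $\sqrt{n_\star d_\star}$, and is nearly linear in $\min\{n_\star,d_\star\}$. The matching lower bound applies to all adaptive algorithms. In the fixed budget setting we obtain error exponents linear in the budget when every target can be pulled, and we show that the earlier guarantee cannot extend to general transductive problems.

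## 1 INTRODUCTION

In a pure exploration linear bandit, a learner takes noisy linear measurements of an unknown vector in order to find the best element of a finite target set. When the model has a known dimension $d$, the cost is governed by an experimental design value $\rho^\star_d$ (Soare et al., 2014; Fiez et al., 2019) and a squared Gaussian width $\gamma^\star_d$ (Katz-Samuels et al., 2020).

Zhu et al. (2022) asked what happens when only the first $d_\star$ of $D$ features matter and $d_\star$ is unknown. Stopping with a guarantee then still costs order $\rho_D^\star\log(1/\delta)$, so they bound the time after which the running recommendation stays correct. Their main fixed confidence theorem bounds this time, with probability $1-\delta$, by

$$
O\Big(\tau_\star\log(\tau_\star)\log\frac{|\mathcal Z|\log\tau_\star}{\delta}\Big),\qquad \tau_\star=\log_2(4/\Delta_{\min})\max\{\rho^\star_{d_\star},r_{d_\star}\}. \tag{1}
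$$

Here $\mathcal Z$ is the target set, $\Delta_{\min}$ is the smallest gap, and $r_d\ge d$ is a rounding cost. To our knowledge (1) is still the best guarantee for this problem; see Zhu (2025, Chapter 8) for a later account.

The lower bounds that accompany (1) are those of a known class. They leave open whether the factor $\log(1/\Delta_{\min})\log\tau_\star$ is needed. We show that it can be reduced by an unbounded amount but cannot be removed, and we characterize the functions of $\Delta_{\min}$ and $d_\star$ that can replace it.

### 1.1 Contribution and Outline

- Section 2 sets up the problem. Section 3 defines a sum $\kappa_D(F)$ and proves that any algorithm aiming at overhead $F$ loses a further factor $\Omega(\kappa_D(F))$. An overhead of $\log(1/\Delta_{\min})$ alone is unattainable even for ordinary multi-armed bandits.
- Section 4 contains the main result, a non-asymptotic upper bound with the matching factor $O(\kappa_D(F))$ for every nondecreasing $F$. For bounded $d_\star$ the overhead becomes a constant. The bound also replaces $\rho^\star_{d_\star}\log|\mathcal Z|$ by $\gamma^\star_{d_\star}$, and its rounding term does not multiply $\log(1/\delta)$.
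- Section 5 treats a fixed budget $T$. It improves the decay of the error from $\exp(-\Omega(T/\log^2T))$ to $\exp(-\Omega(T))$, with the optimal dependence on $d_\star$. It also rules out a direct transductive extension, a direction raised by Zhu et al. (2022).

## 2 PROBLEM SETTING

The learner knows a finite action set $\mathcal X$ spanning $\mathbb R^D$ and a finite target set $\mathcal Z\subset\mathbb R^D$ with $|\mathcal Z|\ge2$. In round $t$ it pulls $X_t\in\mathcal X$ and sees $\langle\theta_\star,X_t\rangle+\xi_t$. The noise $\xi_t$ is $1$-sub-Gaussian given the past and $X_t$. We assume that $z_\star=\arg\max_{z\in\mathcal Z}\langle\theta_\star,z\rangle$ is unique. The gaps are $\Delta_z=\langle\theta_\star,z_\star-z\rangle$, and $\Delta_{\min}=\min_{z\neq z_\star}\Delta_z$. As in Zhu et al. (2022), all gaps are at most $2$.

**Definition 1 (Fixed confidence).** An algorithm receives $\delta$, samples indefinitely, and holds a recommendation $\hat z_t$ after round $t$. Its unverifiable sample complexity is
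$$N_\delta(\theta_\star)=\inf\{N:\ \mathbb P_{\theta_\star}(\hat z_t=z_\star\text{ for all }t\ge N)\ge1-\delta\}.$$
This is the quantity bounded in (1). The terminology comes from Katz-Samuels and Jamieson (2020).

**Definition 2 (Fixed budget).** An algorithm receives $T$ and returns one target after at most $T$ pulls.

**The Model Selection Problem.** The intrinsic dimension $d_\star$ is the index of the last nonzero coordinate of $\theta_\star$. Put
$$n_\star=\min\{k\ge1:\Delta_{\min}\ge2^{1-k}\},\qquad m_\star=\min\{n_\star,d_\star\}.$$
The learner knows none of these numbers.

**Additional Notations.** The map $\psi_d$ keeps the first $d$ coordinates. We apply it silently whenever a vector of $\mathbb R^D$ is paired with a $d$-dimensional vector or matrix. A *design* is a probability vector $\lambda$ on $\mathcal X$, and $A_d(\lambda)=\sum_x\lambda_x\psi_d(x)\psi_d(x)^\top$. A *batch* is a finite list $x_1,\dots,x_N$ of actions. Its size is $N$, and its Gram matrices are $V_d=\sum_i\psi_d(x_i)\psi_d(x_i)^\top$.

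For a finite set $\mathcal W$, a $d\times d$ matrix $A\succ0$, and $\eta\sim\mathcal N(0,I_d)$, let
$$\sigma(\mathcal W,A)=\max_{w\in\mathcal W}\|w\|_{A^{-1}},\qquad\omega(\mathcal W,A)=\mathbb E\max_{w\in\mathcal W}|\langle w,A^{-1/2}\eta\rangle|.$$
With $\mathcal W_\star=\{(z_\star-z)/\Delta_z:z\ne z_\star\}$, the complexities of the true class are
$$\rho^\star=\rho^\star_{d_\star}=\inf_\lambda\sigma(\mathcal W_\star,A_{d_\star}(\lambda))^2,\qquad\gamma^\star=\gamma^\star_{d_\star}=\inf_\lambda\omega(\mathcal W_\star,A_{d_\star}(\lambda))^2 .$$
The infima run over designs with invertible matrices. This loses nothing, because one can mix in an arbitrarily small amount of the uniform design. The Gaussian maximal inequality gives $\gamma^\star\le2\rho^\star\log(2|\mathcal Z|)$.

## 3 TOWARDS THE TRUE PRICE OF MODEL SELECTION

An *overhead* is a function $F:\mathbb N^2\to(0,\infty)$ that is nondecreasing in each argument. We ask when a bound of order $F(n_\star,d_\star)\rho^\star\log(1/\delta)$ is possible. The answer is controlled by the largest antidiagonal sum of $1/F$:

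$$
\kappa_D(F)=\max_{1\le m\le D}\ \sum_{d=1}^m\frac1{F(m+1-d,\,d)}. \tag{2}
$$

All lower bounds use independent $\mathcal N(0,1)$ noise. Proofs are in the appendix.

**Theorem 1.** *For every $D$ and every overhead $F$ there are sets $\mathcal X,\mathcal Z\subset\mathbb R^D$ and a finite family of parameters with the following property. For every $\delta\le1/16$ and every algorithm, some $\theta_\star$ in the family satisfies*
$$N_\delta(\theta_\star)\ \ge\ \tfrac1{44}\,\kappa_D(F)\,F(n_\star,d_\star)\,\big(\rho^\star\log(1/\delta)+\gamma^\star+d_\star\big).$$

In the construction, each new feature can create a winner whose margin is twice that of the previous one. Thus $n_\star$ decreases by one when $d_\star$ increases by one. Each winner is cheap to confirm within its own class, but each is visible through a different action. The costs along an antidiagonal therefore add up.

The obstruction does not require a transductive geometry.

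**Proposition 1.** *Let $f$ be positive and nondecreasing, and let $m\ge1$. There is a $D$ such that, on $\mathcal X=\mathcal Z=\{0,e_1,\dots,e_D\}$, for every $\delta<1/4$ and every algorithm, some $\theta_\star$ in a fixed finite family satisfies*
$$N_\delta(\theta_\star)\ge\frac14\Big(\sum_{k=1}^m\frac1{f(k)}\Big)f(n_\star)\,\rho^\star\log\frac1{4\delta}.$$

In particular, the factor $\log\tau_\star$ in (1) cannot be deleted, or replaced by $\log\log(1/\Delta_{\min})$.

### 3.1 Limits of Standard Approaches

One standard approach reserves a fixed share of the budget for each elimination round. Another reserves a fixed share for each dimension. They lead to overheads $f(n_\star)$ and $f(d_\star)$ with $\sum_k1/f(k)<\infty$. Theorem 1 leaves room for more. For example, $F=\sqrt{nd}$ has $\kappa_D(F)\le4$, although $\sum_k1/F(k,k)$ diverges.

**Our Approach.** We eliminate arms only while the working dimension is at least the round number. If this stops being possible after round $m$, only the first $m$ classes remain relevant, and one non-adaptive batch serves all of them. The first stage costs at most the sum of $1/F$ along one side of the square $\{1,\dots,m\}^2$. The second costs a constant times the sum along another side. By monotonicity, each sum is at most the antidiagonal sum in (2).

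Elimination with optimal designs comes from Fiez et al. (2019), and the use of the largest affordable dimension comes from Zhu et al. (2022). Width-based confidence radii are due to Katz-Samuels et al. (2020); Zhu et al. already suggested using them here. Testing a guess on fresh samples follows Karnin (2016). Our lower bounds play many alternatives against one reference model, as in Carpentier and Locatelli (2016). The switching rule, the hard family of Theorem 1, and the resulting characterization are new to our knowledge.

## 4 FIXED CONFIDENCE SETTING

We first need a batch that is informative for many classes at once. Designs for nested regression models are a classical topic (e.g., Dette and Franke, 2001). The version below combines G-optimal designs at dyadic dimensions.

**Lemma 1.** *Let $m\le D$ and $b_1\ge\dots\ge b_m>0$. There is a batch of size at most $68\sum_db_d$ such that $V_d\succeq b_dA_d(\lambda)$ for every design $\lambda$ and every $d\le m$ with $b_d\ge1$.*

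Define the confidence radius
$$\operatorname{rad}(\mathcal W,A,L)=K\big(\omega(\mathcal W,A)+\sqrt L\,\sigma(\mathcal W,A)\big),$$
where $K\ge2$ is the universal constant of Lemma 4.

> **Algorithm 1: Elimination Followed by a Nested Test**
>
> **Input:** budget $T>0$, confidence $\delta\in(0,1)$, overhead $F$.
>
> 1. Set $b(k,d)=T/\big(137\,\kappa_D(F)F(k,d)\big)$, $L_k=\log(8k^2/\delta)$, $\hat{\mathcal S}_1=\mathcal Z$ and $d_0=D$.
> 2. **Elimination.** For $k=1,2,\dots$:
>    - If $\hat{\mathcal S}_k$ has one element, return it.
>    - Call $d$ *affordable* if some batch of size at most $b(k,d)$ has $V_d\succ0$ and $\operatorname{rad}(\hat{\mathcal S}_k-\hat{\mathcal S}_k,V_d,L_k)\le2^{-k}$.
>    - If no $d$ with $k\le d\le d_{k-1}$ is affordable, set $m=k-1$ and go to line 3.
>    - Otherwise let $d_k$ be the largest such $d$. Pull a corresponding batch and compute its least squares estimate $\hat\theta\in\mathbb R^{d_k}$.
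>    - Set $\hat{\mathcal S}_{k+1}=\{z\in\hat{\mathcal S}_k:\langle\hat\theta,z'-z\rangle<2^{-k}\text{ for all }z'\in\hat{\mathcal S}_k\}$.
> 3. **Nested test.** Pull two copies of the batch of Lemma 1 with $b_d=b(m,d)$, $d\le m$. (The batch is empty if $m=0$.) For each $d\le m$ with $b_d\ge1$:
>    - Compute least squares estimates $\hat\theta_d,\tilde\theta_d\in\mathbb R^d$ from the first and second copy, and choose $u_d\in\arg\max_{z\in\mathcal Z}\langle\hat\theta_d,z\rangle$.
>    - Say that $d$ *passes* if $\langle\tilde\theta_d,u_d-z\rangle>\sqrt{2L_d}\,\|u_d-z\|_{V_d^{-1}}$ for all $z\in\mathcal Z\setminus\{u_d\}$, where $V_d$ refers to one copy.
> 4. Return $u_d$ for the largest passing $d$, or any target if none passes.

For the rest of the paper write
$$P=\kappa_D(F)\,F(n_\star,d_\star).$$
Since $\kappa_D(F)\ge1/F(1,1)$, we have $P\ge1$.

**Lemma 2.** *Algorithm 1 always uses at most $T$ pulls. There is a universal constant $C_0$ such that it returns $z_\star$ with probability at least $1-\delta$ whenever*
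$$T\ge C_0P\big(\rho^\star\log(8m_\star^2/\delta)+\gamma^\star+d_\star\big).$$

The guarantee holds for every sufficiently large budget, so doubling a single parameter is enough.

> **Algorithm 2: Model Selection with Overhead $F$ (Fixed Confidence)**
>
> Start with any recommendation. In epoch $\ell=1,2,\dots$, run Algorithm 1 with budget $2^\ell$ and confidence $\delta/(2\ell^2)$. Pad the epoch to $2^\ell$ pulls, then recommend the returned target.

**Theorem 2 (Main result).** *There is a universal constant $C$ such that, for every overhead $F$, every instance and every $\delta\le1/2$, Algorithm 2 satisfies*
$$N_\delta(\theta_\star)\le C\,\kappa_D(F)\,F(n_\star,d_\star)\left(\rho^\star\log\frac{m_\star\log_2(2+P\rho^\star)}{\delta}+\gamma^\star+d_\star\right).$$

Up to constants, this differs from Theorem 1 only in the numerator inside the logarithm. The following choice of $F$ requires no tuning.

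**Corollary 1.** *With $n\wedge d=\min\{n,d\}$ and $n\vee d=\max\{n,d\}$, let*
$$F_0(n,d)=\min\Big\{\sqrt{nd},\ \ (n\wedge d)\log_2^2\big(2(n\wedge d)\big),\ \ (n\wedge d)\log_2\big(2(n\vee d)\big)\Big\}.$$
*Then $\kappa_D(F_0)\le10$ for all $D$. Under the assumptions of Zhu et al. (2022), Algorithm 2 with $F_0$ satisfies*
$$N_\delta(\theta_\star)=O\Big(F_0(n_\star,d_\star)\Big[\rho^\star\log\frac{|\mathcal Z|\log\tau_\star}\delta+d_\star\Big]\Big),\qquad F_0(n_\star,d_\star)\le n_\star\log_2(2\tau_\star).$$

The bound is therefore never worse than (1), up to a constant. For bounded $d_\star$ it saves the whole factor $\log(1/\Delta_{\min})\log\tau_\star$. For instance, the main experiment of Zhu et al. has $d_\star=9$, bounded $\rho^\star$, and $\Delta_{\min}\to0$. There (1) diverges, while our bound is $O(\log(1/\delta))$.

To state optimality, define
$$\mathfrak R_D(F)=\sup_{\mathcal X,\mathcal Z\subset\mathbb R^D}\ \inf_{\text{algorithms}}\ \sup_{\theta_\star}\ \limsup_{\delta\to0}\frac{N_\delta(\theta_\star)}{F(n_\star,d_\star)\,\rho^\star\log(1/\delta)},$$
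and call $F$ *attainable* if $\sup_D\mathfrak R_D(F)<\infty$.

**Corollary 2.** *For all $D$ and $F$, we have $\kappa_D(F)/44\le\mathfrak R_D(F)\le C\kappa_D(F)$. Hence*
$$F\text{ is attainable}\iff\sup_m\sum_{n+d=m}\frac1{F(n,d)}<\infty .$$
*In particular, the best overhead that is uniform over instances is $\Theta(D)$. For nondecreasing $f$, each of $f(n)$, $f(d)$ and $f(n\wedge d)$ is attainable exactly when $\sum_k1/f(k)<\infty$.*

## 5 FIXED BUDGET SETTING

If a target error $\delta$ is supplied along with $T$, Lemma 2 is already a fixed budget guarantee for all transductive problems. We now consider the usual case, where only $T$ is given.

For $\mathcal Z\subseteq\mathcal X$, the final bound of Zhu et al. (2022) has an exponent of order $T/(\rho^\star\max\{n_\star,\log^2T\})$. It assumes that truncated actions have bounded norm and that the other truncated targets are separated from $z_\star$ by a constant. These assumptions imply that
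$$\bar\rho:=\max\{\rho^\star,\Delta_{\min}^{-2}\}=O(\rho^\star).$$
(Their theorem also displays an intermediate bound, which we discuss in Appendix D.4.) They ask for guarantees without the condition $\mathcal Z\subseteq\mathcal X$. A bound of the same form is impossible.

**Proposition 2.** *Let $0<a\le1$, $\mathcal X=\{e_1,ae_2\}$ and $\mathcal Z=\{0,e_1,e_2\}$. The parameters $\theta=e_1$ and $\theta'=e_1+2e_2$ both have $\Delta_{\min}=1$, and they have $\rho^\star=1$ and $\rho^\star\le4/a^2$ respectively. Any algorithm with budget $T$ and error at most $1/2$ on $\theta'$ has error at least $\frac14e^{-4a^2T}$ on $\theta$.*

Both parameters meet the norm and separation assumptions with constants $1$. Take $a=T^{-1/3}$ with $T$ large. A bound $\operatorname{polylog}(T)\exp(-T/(\rho^\star\operatorname{polylog}T))$ would make the error on $\theta'$ at most $1/2$. The error on $\theta$ would then be at least $\frac14\exp(-4T^{1/3})$, which contradicts the same bound.

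When $\mathcal Z\subseteq\mathcal X$, we keep the selection-validation structure of Zhu et al. but validate with a weighted tournament. We also use a geometric grid of values of $\log(1/\delta)$, as in Balagopalan et al. (2026). Their reduction does not apply directly, because it needs a $\delta$-correct stopping rule. Fix a nondecreasing $f$ with $\sum_j1/f(j)\le1$, such as $f(j)=2j\log_2^2(2j)$.

> **Algorithm 3: Model Selection (Fixed Budget)**
>
> 1. Set $s_j=T/(75f(j))$ and $J=\max\{j:s_j\ge1\}$. If there is no such $j$, return any target.
> 2. **Selection.** Pull the batch of Lemma 1 with $b_d=s_d$ for $d\le J\wedge D$. Let $u_d$ be a best target under least squares in $\mathbb R^d$. For $j\le J$, let $v_j$ be the output of Algorithm 1 with budget $s_j$ and confidence $\exp(-s_j/2^j)$.
> 3. **Validation.** For $j=J,\dots,1$, hold a contest among the previous winner (if any), $u_j$ (if defined) and $v_j$. Pull each distinct contestant $\lceil s_j\rceil$ times. The largest sample mean wins.
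> 4. Return the last winner.

**Theorem 3.** *Let $\mathcal Z\subseteq\mathcal X$. For every $T$, Algorithm 3 uses at most $T$ pulls and errs with probability at most*
$$(|\mathcal Z|+2d_\star)\exp\Big(-\frac T{300f(d_\star)\bar\rho}\Big).$$
*Let $j_\star=\lceil\log_2(2C_0P\bar\rho)\rceil$. If $T\ge150C_0Pf(j_\star)\big(\rho^\star\log(8m_\star^2)+\gamma^\star+d_\star\big)$, the error is also at most*
$$(1+2j_\star)\exp\Big(-\frac T{300C_0Pf(j_\star)\bar\rho}\Big).$$

The summability condition on $f$ is necessary.

**Proposition 3.** *For every $D\ge2$ there is a set $\mathcal X=\mathcal Z\subset\mathbb R^D$ with the following property. Let $f$ be any positive function. If an algorithm satisfies $\liminf_T\frac1T\log\frac1{\mathbb P(\text{error})}\ge\frac1{f(d_\star)\bar\rho}$ for all $\theta_\star$, then $\sum_{d=2}^D1/f(d)\le20$.*

## 6 DISCUSSION

Corollary 2 characterizes the attainable overheads as functions of the smallest gap and the intrinsic dimension. Several questions remain.

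Our lower bound concerns the worst arm sets, and a particular pair $(\mathcal X,\mathcal Z)$ may permit a smaller overhead. We have not shown that the term $m_\star\log_2(2+P\rho^\star)$ inside the logarithm of Theorem 2 is necessary. We count samples only and do not analyze running time. Misspecified models are not covered.

## References

- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- J. Batson, D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.
- A. Carpentier and A. Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- H. Dette and T. Franke (2001). Robust designs for polynomial regression by maximizing a minimum of D- and D₁-efficiencies. *Annals of Statistics* 29.
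- T. Fiez, L. Jain, K. Jamieson and L. Ratliff (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.
- J. Katz-Samuels and K. Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
- M. Soare, A. Lazaric and R. Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
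- Y. Zhu (2025). Interactive machine learning: From theory to scale. arXiv:2512.23924.
- Y. Zhu, J. Katz-Samuels and R. Nowak (2022). Near instance optimal model selection for pure exploration linear bandits. *AISTATS*. arXiv:2109.05131.

## A SUPPORTING MATERIALS

Replacing $A$ by $tA$ divides $\sigma$, $\omega$ and $\operatorname{rad}$ by $\sqrt t$. All three are nonincreasing in $A$ in the semidefinite order. For $\omega$, note that if $A\succeq A'$, then an $\mathcal N(0,A'^{-1})$ vector is an $\mathcal N(0,A^{-1})$ vector plus independent centered noise, and apply Jensen's inequality.

**Lemma 3 (Change of measure).** *Run any algorithm for $N$ rounds with $\mathcal N(0,1)$ noise, and let $N_x$ count the pulls of $x$. Let $\mu,\theta\in\mathbb R^D$ be arbitrary. If an event $E$ determined by the run has $\mathbb P_\mu(E)\le1/2$ and $\mathbb P_\theta(E)\ge1-q$, then*
$$\sum_x\mathbb E_\mu[N_x]\langle x,\theta-\mu\rangle^2\ge\log\frac1{4q}.$$

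*Proof.* By the chain rule, the left side is $2\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\theta)$ (see Kaufmann et al., 2016). By data processing, this divergence is at least
$$\mathbb P_\mu(E^c)\log\frac1{\mathbb P_\theta(E^c)}-\log2\ge\frac12\log\frac1{4q}.\qquad∎$$

The reference parameter $\mu$ need not have a unique best target, since the lemma asks for no guarantee at $\mu$.

**Lemma 4 (Concentration).** *Let $d\ge d_\star$. Suppose a batch with $V_d\succ0$ is chosen from the past and then pulled, and let $\hat\theta\in\mathbb R^d$ be its least squares estimate. The following hold conditionally on the past.*

1. *For each $y$, the variable $\langle y,\hat\theta-\psi_d(\theta_\star)\rangle$ is sub-Gaussian with variance proxy $\|y\|^2_{V_d^{-1}}$.*
2. *For a universal $K\ge2$, every finite $\mathcal W$ and every $L\ge1$, with probability at least $1-e^{-L}$,*
$$\max_{w\in\mathcal W}|\langle w,\hat\theta-\psi_d(\theta_\star)\rangle|\le K\big(\omega(\mathcal W,V_d)+\sqrt L\,\sigma(\mathcal W,V_d)\big).$$

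*Proof.* The variable in part 1 equals $\sum_i(y^\top V_d^{-1}\psi_d(x_i))\xi_i$. Its coefficients are fixed before the batch starts, and their squares sum to $\|y\|^2_{V_d^{-1}}$. This proves part 1.

For part 2 we use generic chaining together with Talagrand's majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). They give the following statement, with $C'$ universal. If a process $(Y_v)$ on a finite set $U\subset\mathbb R^d$ has sub-Gaussian increments with variance proxies $\|v-v'\|_2^2$, then with probability at least $1-2e^{-u^2}$,
$$\max_{v,v'\in U}|Y_v-Y_{v'}|\le C'\Big(\mathbb E\max_{v\in U}\langle v,\eta\rangle+u\operatorname{diam}U\Big).$$
Apply it with $U=V_d^{-1/2}\psi_d(\mathcal W)\cup\{0\}$, $Y_v=\langle V_d^{1/2}v,\hat\theta-\psi_d(\theta_\star)\rangle$ and $u^2=L+\log2$. ∎

**Lemma 5 (Rounding).** *For every design $\lambda$, every $d\le D$ and every $t>0$, some batch of size at most $9t+8d$ has $V_d\succeq tA_d(\lambda)$.*

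*Proof.* We use Theorem 3.1 of Batson et al. (2012), with sparsity parameter $4$ and applied on the span of the vectors. It states that for vectors $v_x\in\mathbb R^q$ with $M=\sum_xv_xv_x^\top$, there are weights $s_x\ge0$, at most $4q$ of them nonzero, with $M\preceq\sum_xs_xv_xv_x^\top\preceq9M$.

Take $v_x=\sqrt{\lambda_x}\,(\psi_d(x),1)\in\mathbb R^{d+1}$. The upper left block gives $\sum_xs_x\lambda_x\psi_d(x)\psi_d(x)^\top\succeq A_d(\lambda)$. The last diagonal entry gives $\sum_xs_x\lambda_x\le9$. Pull each $x$ exactly $\lceil ts_x\lambda_x\rceil$ times. The size is at most $9t+4(d+1)\le9t+8d$. ∎

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Theorem 1

**Step 1: The construction.** Let $m$ attain the maximum in (2). Put $p_d=1/F(m+1-d,d)$ for $d\le m$, so that $\sum_dp_d=\kappa:=\kappa_D(F)$. Fix $R\ge\max_{d\le m}d/p_d$.

The actions are $x_j=e_j/\sqrt{Rp_j}$ for $j\le m$ and $x_j=e_j$ for $m<j\le D$. The targets are $\pm2^{j-m}e_j$ for $j\le D$.

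For $d\le m$, the parameter $\pm e_d$ has best target $\pm2^{d-m}e_d$. The opposite target has gap $2^{d-m+1}\le2$, and all other targets have gap $2^{d-m}$. Hence $d_\star=d$, $n_\star=m+1-d$ and $F(n_\star,d_\star)=1/p_d$.

**Step 2: The complexity of each instance.** By symmetry it suffices to consider $+e_d$. Give action $x_j$ the weight $2\cdot3^{j-d}Rp_j$ for $j\le d$. The total weight is $2R\bar p_d$, where $\bar p_d=\sum_{j\le d}3^{j-d}p_j$. The weighted Gram matrix in $\mathbb R^d$ is $A=\operatorname{diag}(2\cdot3^{j-d})_{j\le d}$.

After truncation, $\mathcal W_\star$ consists of $e_d$ and the vectors $e_d\pm2^{j-d}e_j$ with $j<d$. Therefore $\sigma(\mathcal W_\star,A)^2\le1$ and
$$\omega(\mathcal W_\star,A)\le\frac1{\sqrt2}\,\mathbb E\Big[|\eta_d|+\Big(\sum_{j<d}(3/4)^{d-j}\eta_j^2\Big)^{1/2}\Big]\le\frac{1+\sqrt3}{\sqrt2}<2 .$$
Normalizing the weights gives $\rho^\star\le2R\bar p_d$ and $\gamma^\star\le8R\bar p_d$.

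**Step 3: The family.** Let $G=\{d\le m:\bar p_d\le2p_d\}$. For $d\notin G$ we have $p_d<\bar p_d-p_d$. Also
$$\sum_{d\le m}(\bar p_d-p_d)\le\kappa\sum_{i\ge1}3^{-i}=\kappa/2 .$$
Thus $\sum_{d\in G}p_d\ge\kappa/2$. The family is $\{\pm e_d:d\in G\}$. For each member and each $\delta\le1/16$,

$$
F(n_\star,d_\star)\big(\rho^\star\log(1/\delta)+\gamma^\star+d_\star\big)\le R\big(4\log(1/\delta)+17\big)\le11R\log(1/\delta). \tag{3}
$$

**Step 4: Change of measure.** Let $N$ be the largest value of $N_\delta$ on the family. We may assume that it is finite. Run the algorithm for $N$ rounds under $\mu=0$.

For each $d\in G$, one of the two disjoint events $\{\hat z_N=\pm2^{d-m}e_d\}$ has probability at most $1/2$. Under the parameter $\pm e_d$ with the same sign, that event has probability at least $1-\delta$. Lemma 3 gives
$$\mathbb E_0[N_{x_d}]\ge Rp_d\log\frac1{4\delta}\ge\frac{Rp_d}2\log\frac1\delta .$$
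Summing over $G$ yields $N\ge\kappa R\log(1/\delta)/4$. Combine this with (3) at a member that attains $N$. ∎

### B.2 Proof of Proposition 1

Let $y_k=R4^{-k}/f(k)$, with $R$ large enough that $y_m\ge8$. Put $M_k=\lfloor y_k\rfloor$ for $k\le m$, $M_{m+1}=0$ and $D=M_1$. For $M_{k+1}<i\le M_k$, let $\theta^{(i)}=2^{1-k}e_i$.

All nonzero gaps of $\theta^{(i)}$ equal $2^{1-k}$, so $n_\star=k$ and $d_\star=i$. The uniform design on $e_1,\dots,e_i$ gives $\rho^\star\le2i\,4^{k-1}$. Hence $f(n_\star)\rho^\star\le R/2$.

Suppose the recommendation at time $N$ has error at most $\delta$ on every $\theta^{(i)}$. Under $\mu=0$, at most one arm is recommended with probability above $1/2$. For every other $i\in(M_{k+1},M_k]$, Lemma 3 gives $\mathbb E_0[N_{e_i}]\ge4^{k-1}\log\frac1{4\delta}$.

Since $M_{k+1}\le y_k/4$, group $k$ contains at least $M_k-M_{k+1}-1\ge\frac34y_k-2\ge y_k/2$ such indices. Therefore

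$$
N\ge\frac R8\Big(\sum_{k=1}^m\frac1{f(k)}\Big)\log\frac1{4\delta}. \tag{4}
$$

Take $N=\max_iN_\delta(\theta^{(i)})$ and use $R\ge2f(n_\star)\rho^\star$. ∎

## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Lemma 1

By Kiefer and Wolfowitz (1960), for each $q\le D$ there is a design $\pi_q$ with $\|x\|^2_{A_q(\pi_q)^{-1}}\le q$ for all $x\in\mathcal X$. This means $\psi_q(x)\psi_q(x)^\top\preceq qA_q(\pi_q)$. Averaging gives $A_q(\lambda)\preceq qA_q(\pi_q)$ for every design $\lambda$.

For each $j\ge0$ with $2^j\le m$ and $b_{2^j}\ge1$, put $q_j=\min\{2^{j+1}-1,m\}$. Apply Lemma 5 to $\pi_{q_j}$ in dimension $q_j$ with $t=q_jb_{2^j}$. The resulting batch has size at most $17q_jb_{2^j}$ and satisfies $V_{q_j}\succeq b_{2^j}A_{q_j}(\lambda)$ for all $\lambda$. Passing to principal submatrices gives $V_d\succeq b_dA_d(\lambda)$ for $2^j\le d\le q_j$.

Concatenate these batches. Every $d$ with $b_d\ge1$ is covered. We have $q_0b_1=b_1$, and for $j\ge1$,
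$$q_jb_{2^j}\le4\sum_{2^{j-1}<d\le2^j}b_d .$$
The total size is therefore at most $68\sum_db_d$. ∎

### C.2 Proof of Lemma 2

**Step 1: The budget.** Suppose $m\ge1$ elimination rounds are played. (If none is played, there are no pulls.) Then $D\ge d_1\ge\dots\ge d_m\ge m$. By the monotonicity of $F$ and (2),
$$\sum_{k=1}^mb(k,d_k)\le\sum_{k=1}^mb(k,m+1-k)\le\frac T{137},\qquad\sum_{d=1}^mb(m,d)\le\sum_{d=1}^mb(m+1-d,d)\le\frac T{137}.$$
By Lemma 1, the number of pulls is at most $(1+2\cdot68)T/137=T$ on every sample path.

**Step 2: An oracle design.** Let $L_\star=L_{m_\star}$, and note that $\rho^\star>0$. Let $\lambda^\star$ be the average of two designs that nearly attain $\rho^\star$ and $\gamma^\star$. Averaging at most doubles $\sigma^2$ and $\omega^2$, so we can arrange that
$$\operatorname{rad}(\mathcal W_\star,A_{d_\star}(\lambda^\star),L_\star)^2\le5K^2(\gamma^\star+\rho^\star L_\star).$$
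With $t_\star=320K^2(\gamma^\star+\rho^\star L_\star)$, it follows that

$$
V\succeq t_\star A_{d_\star}(\lambda^\star)\quad\Longrightarrow\quad\operatorname{rad}(\mathcal W_\star,V,L_\star)\le1/8. \tag{5}
$$

Set $C_0=137\cdot2880K^2$. The hypothesis on $T$ then gives

$$
b(n_\star,d_\star)\ge9t_\star+8d_\star. \tag{6}
$$

By Lemma 5, some batch of size at most $b(n_\star,d_\star)$ has a Gram matrix $V^\star$ in dimension $d_\star$ that satisfies the premise of (5). This batch is used only in the analysis.

**Step 3: The elimination rounds.** Let $\mathcal I_k$ be the following statement:

- $z_\star\in\hat{\mathcal S}_k$;
- $\Delta_z\le2^{2-k}$ for all $z\in\hat{\mathcal S}_k$, with strict inequality if $k\ge2$;
- $d_{k-1}\ge d_\star$.

The statement $\mathcal I_1$ holds. Suppose $\mathcal I_k$ holds. If $\hat{\mathcal S}_k$ is a singleton, the output is correct. Otherwise $k\le n_\star$, because for $k>n_\star$ every surviving gap would be below $2^{1-n_\star}\le\Delta_{\min}$.

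*Step 3.1: The case $k\le d_\star$.* Each element of $\hat{\mathcal S}_k-\hat{\mathcal S}_k$ has the form $(z_\star-z')-(z_\star-z)$. So for every vector $v$,
$$\max_{y\in\hat{\mathcal S}_k-\hat{\mathcal S}_k}|\langle y,v\rangle|\le8\cdot2^{-k}\max_{w\in\mathcal W_\star}|\langle w,v\rangle| .$$
The same inequality follows for $\omega$ and for $\sigma$. Since $k\le m_\star$, we have $L_k\le L_\star$, and (5) gives $\operatorname{rad}(\hat{\mathcal S}_k-\hat{\mathcal S}_k,V^\star,L_k)\le2^{-k}$.

Also $b(k,d_\star)\ge b(n_\star,d_\star)$. Thus $d_\star$ is affordable and lies in $[k,d_{k-1}]$. The round is played, with $d_k\ge d_\star$.

*Step 3.2: The case $k>d_\star$.* If the round is played, then $d_k\ge k>d_\star$. If it is not played, the nested test starts with

$$
d_\star\le m<n_\star. \tag{7}
$$

*Step 3.3: The induction.* In both cases, a round that is played has $d_k\ge d_\star$. By Lemma 4, with conditional probability at least $1-e^{-L_k}$, every difference of surviving targets is estimated to within $2^{-k}$.

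On this event, $\langle\hat\theta,z-z_\star\rangle<2^{-k}$ for all $z\in\hat{\mathcal S}_k$, so $z_\star$ survives. If $\Delta_z\ge2^{1-k}$, then $\langle\hat\theta,z_\star-z\rangle\ge2^{-k}$, so $z$ is removed. Hence $\mathcal I_{k+1}$ holds.

We have $\sum_ke^{-L_k}<\delta/4$. Outside an event of probability at most $\delta/4$, the algorithm therefore either returns $z_\star$ during elimination or starts the nested test with (7).

**Step 4: The nested test.** Condition on a history at which the test starts with (7). Then $m_\star=d_\star$, so $L_{d_\star}=L_\star$.

*Step 4.1: The true dimension passes.* By (6) and (7), $b(m,d_\star)\ge\max\{t_\star,1\}$. Lemma 1 and (5) give $\operatorname{rad}(\mathcal W_\star,V_{d_\star},L_\star)\le1/8$.

Recall that $\langle\theta_\star,w\rangle=1$ for $w\in\mathcal W_\star$. By Lemma 4, with probability at least $1-2e^{-L_\star}\ge1-\delta/4$, both $\langle\hat\theta_{d_\star},w\rangle$ and $\langle\tilde\theta_{d_\star},w\rangle$ are at least $7/8$ for all $w\in\mathcal W_\star$.

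The first of these bounds gives $u_{d_\star}=z_\star$. Since $K\ge2$, we also have $\sqrt{2L_\star}\|w\|_{V_{d_\star}^{-1}}\le1/8$. The second bound therefore shows that $d_\star$ passes.

*Step 4.2: No larger dimension passes with a wrong target.* Fix a tested $d\ge d_\star$ and condition also on the first copy, which determines $u_d$. If $u_d\ne z_\star$ and $d$ passes, the comparison with $z=z_\star$ forces
$$\langle\tilde\theta_d-\psi_d(\theta_\star),u_d-z_\star\rangle>\sqrt{2L_d}\,\|u_d-z_\star\|_{V_d^{-1}}.$$
By part 1 of Lemma 4, this has probability at most $e^{-L_d}$. These probabilities sum to less than $\delta/4$.

Outside the failure events of Steps 3, 4.1 and 4.2, the largest passing dimension is at least $d_\star$ and its candidate is $z_\star$. The total failure probability is at most $3\delta/4$. ∎

### C.3 Proof of Theorem 2

**Step 1: Locating good epochs.** Put
$$\alpha=C_0P\big(\rho^\star\log(16m_\star^2/\delta)+\gamma^\star+d_\star\big),\qquad\beta=2C_0P\rho^\star,\qquad\ell_0=\log_2(2+\beta).$$
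Lemma 2 applies to epoch $\ell$ as soon as $2^\ell\ge\alpha+\beta\log\ell$. We claim that this holds whenever
$$2^\ell\ge M:=\max\{4\beta,\ 2\alpha+2\beta\log\ell_0\}.$$
Write $2^\ell=\beta2^u$ with $u\ge2$. Then $\ell\le\ell_0+u\le\ell_0(1+u)$ and $\log(1+u)\le2^u/2$. Hence
$$\alpha+\beta\log\ell\le(\alpha+\beta\log\ell_0)+\beta2^u/2\le2^\ell .$$

**Step 2: Error probability and sample complexity.** With probability at least $1-\sum_\ell\delta/(2\ell^2)\ge1-\delta$, every epoch with $2^\ell\ge M$ returns $z_\star$. The first such epoch ends by round $4M$, so $N_\delta\le4M$. The stated bound follows because $\ell_0=O(\log_2(2+P\rho^\star))$ and $\delta\le1/2$. ∎

### C.4 Proofs of Corollaries 1 and 2

*Corollary 1.* The three functions in the definition of $F_0$ are symmetric and nondecreasing. On the antidiagonal $n+d=m+1$, each value $k\le(m+1)/2$ of $n\wedge d$ occurs at most twice, and $n\vee d\ge(m+1)/2$. The three reciprocal sums are therefore at most
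$$\frac2{\sqrt{(m+1)/2}}\sum_{k\le(m+1)/2}\frac1{\sqrt k}\le4,\qquad2\sum_{k\ge1}\frac1{k\log_2^2(2k)}\le\frac{\pi^2}3,\qquad\frac2{\log_2(m+1)}\sum_{k\le(m+1)/2}\frac1k\le2 .$$
The middle bound follows by grouping $k$ into dyadic blocks. The reciprocal of a minimum is at most the sum of the reciprocals, so $\kappa_D(F_0)\le10$.

Since $\tau_\star\ge n_\star\max\{\rho^\star,d_\star\}$, the third function gives $F_0(n_\star,d_\star)\le n_\star\log_2(2\tau_\star)$. It follows that $P\rho^\star\le10\tau_\star\log_2(2\tau_\star)$.

Zhu et al. assume that the vectors $z_\star-z$ span $\mathbb R^D$, which gives $m_\star<|\mathcal Z|$. Substitute these bounds and $\gamma^\star\le2\rho^\star\log(2|\mathcal Z|)$ into Theorem 2. ∎

*Corollary 2.* The upper bound is Theorem 2 with $\delta\to0$. For the lower bound, the family in Theorem 1 is finite and independent of $\delta$. One of its members therefore satisfies the inequality along a sequence $\delta\to0$.

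For the special cases, $\kappa_D(1)=D$. For $F=f(n)$ or $F=f(d)$, we have $\kappa_D(F)=\sum_{k\le D}1/f(k)$. For $F=f(n\wedge d)$, the quantity $\sup_D\kappa_D(F)$ lies between $\sum_k1/f(k)$ and twice that sum. ∎

## D OMITTED PROOFS FOR SECTION 5

### D.1 Proof of Proposition 2

For $\theta$, the class is one-dimensional and pulling $e_1$ gives $\rho^\star=1$. For $\theta'$, the best target is $e_2$ and the gaps are $1$ and $2$. The uniform design gives $\rho^\star\le2+2/a^2\le4/a^2$.

Let $q$ be the error on $\theta$. Apply Lemma 3 with $\mu=\theta'$ and $E=\{\hat z=e_1\}$. The two parameters differ only on the action $ae_2$, where their means differ by $2a$. Hence $4a^2T\ge\log\frac1{4q}$. ∎

### D.2 Proof of Theorem 3

**Step 1: The budget.** The nested batch, the calls to Algorithm 1 and the contests use at most $68\sum_js_j$, $\sum_js_j$ and $6\sum_js_j$ pulls respectively. The total is at most $T$.

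**Step 2: The validation step.** Suppose selection gives $u_j=z_\star$ or $v_j=z_\star$. To be returned, $z_\star$ must beat at most two opponents in each contest $i\le j$. Since $s_i\ge s_j$, each comparison fails with probability at most $\exp(-s_j\Delta_{\min}^2/4)$. Validation therefore fails with probability at most $2j\exp(-s_j/(4\bar\rho))$.

**Step 3: The first bound.** If $s_{d_\star}<1$, the claimed bound exceeds $1$, because $\bar\rho\ge1/4$. Otherwise Lemma 1 gives $\sigma(\mathcal W_\star,V_{d_\star})^2\le\rho^\star/s_{d_\star}$. By part 1 of Lemma 4 and a union bound,
$$\mathbb P(u_{d_\star}\ne z_\star)\le|\mathcal Z|\exp\big(-s_{d_\star}/(2\rho^\star)\big).$$
Add the bound of Step 2 with $j=d_\star$.

**Step 4: The second bound.** Write $s=s_{j_\star}$. The hypothesis says that $C_0P(\rho^\star\log(8m_\star^2)+\gamma^\star+d_\star)\le s/2$. In particular $s\ge1$, so $j_\star\le J$. The choice of $j_\star$ gives $C_0P\rho^\star s/2^{j_\star}\le s/2$.

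Lemma 2 therefore applies with budget $s$ and confidence $\exp(-s/2^{j_\star})$. Since $2^{j_\star}\le4C_0P\bar\rho$,
$$\mathbb P(v_{j_\star}\ne z_\star)\le\exp\big(-s/(4C_0P\bar\rho)\big).$$
Add the bound of Step 2 with $j=j_\star$. ∎

### D.3 Proof of Proposition 3

The arms are $z_1=e_1$ and $z_j=(1-2^{-j})e_1+e_j$ for $2\le j\le D$. This is a multiscale version of the example in Zhu et al. (2022). Let $\mu=e_1$, whose best arm is $z_1$. For $d\ge2$, let $\theta^{(d)}=e_1+2^{1-d}e_d$.

Under $\theta^{(d)}$ the best arm is $z_d$. The gap of $z_1$ is $2^{-d}$, and the gap of any other $z_j$ is $2^{-d}+2^{-j}$.

Give weights $t_1=2\cdot4^d$ and $t_j=2\cdot4^j$, $2\le j\le d$, to the arms $z_1,\dots,z_d$, and let $A$ be the weighted Gram matrix in $\mathbb R^d$. These arms form a basis after truncation, so $\|\sum_j\alpha_jz_j\|^2_{A^{-1}}=\sum_j\alpha_j^2/t_j$. An arm $z_j$ with $j>d$ truncates to $(1-2^{-j})z_1$. It follows that $\|z_d-z_j\|_{A^{-1}}\le\Delta_{z_j}$ for all $j$. The total weight is at most $5\cdot4^d$, so $\bar\rho\le5\cdot4^d$.

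For large $T$, the event $\{\hat z=z_d\}$ has probability at most $1/2$ under $\mu$. The parameters $\mu$ and $\theta^{(d)}$ differ only on $z_d$, where their means differ by $2^{1-d}$. Lemma 3 gives
$$\liminf_T\frac{\mathbb E_\mu[N_{z_d}]}T\ge\frac{4^{d-1}}{5\cdot4^df(d)}=\frac1{20f(d)}.$$
Summing over $d$ completes the proof. ∎

### D.4 A Remark on the Earlier Fixed Budget Bound

The first display in the fixed budget theorem of Zhu et al. (2022) is
$$\log_2(4/\Delta_{\min})|\mathcal Z|^2\exp\Big(-\frac T{1024\log_2(4/\Delta_{\min})\rho^\star}\Big)+2(\log_2T)^2\exp\Big(-\frac{T\Delta_{\min}^2}{8(\log_2T)^2}\Big).$$
Its derivation credits one subroutine with the whole budget $T$, although that subroutine receives only a share of it. No algorithm can satisfy the display as printed.

To see this, take the family of Appendix B.2 with $f(k)=k+1$. Fix $m$, set $T=R^3$, and let $R\to\infty$. Their budget condition holds, and the display is eventually at most $e^{-R^2/600}$ on every member of the family. Inequality (4) would then give $\sum_{k\le m}1/(k+1)\le4800$, which is false for large $m$. For this reason Section 5 compares with their final bound only.
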